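# A Sharp Threshold for Hölder-Penalized M-Estimation in Planar Image Warping by Stationary Flows

Claude

*Autonomous unpublished manuscript*

**Abstract** Bigot, Gadat and Loubes estimate a template from noisy planar images by matching them with flows of time-independent vector fields. They prove convergence to a minimizer of a limit contrast, whose distance to the true template is left open. We study this question as the number $N$ of pixels grows. We assume Lipschitz templates, bounded i.i.d. noise, fields of bounded speed, and a penalty of order $N^\beta\|v\|_{C^s}^2$ with $s\ge2$ and $0\le\beta<1$. If $2\beta+s>3$, the warped templates are recovered in mean square, for any basis that represents the true fields. If $\beta>1/2$, the template itself is recovered up to a diffeomorphism. If $2\beta+s<3$, both conclusions fail, for any number of images, once the basis and the class of candidate templates are large enough. The threshold comes from two bounds that match up to logarithms. For $2\le s\le3$, the flow of a planar field of bounded speed and $C^s$ norm $L$ has total variation $O(L^{2/(s-1)}\log^4L)$, with no condition on the divergence. Conversely, a field of norm $N^{(s-1)/4+o(1)}$ can warp a fixed fine grating onto any image at most of the pixels.

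**Keywords** Image warping · Template estimation · Stationary vector field · M-estimation · Lower bounds · Sard's theorem

## 1 Introduction

A common way to average images is to align a candidate template with each of them and to minimize the total cost of the alignments. The deformations must be flexible enough to follow the shapes, and rigid enough not to follow the noise. This balance is hard to quantify for flows, because a flow can magnify a perturbation exponentially.

Bigot, Gadat and Loubes [4] analyze such an estimator for two-dimensional images, with deformations generated by *stationary* (time-independent) vector fields. For a fixed grid and a fixed basis of fields, they show that it approaches the minimizers of a limit contrast as the number of images grows. Their Sect. 4 leaves two questions open: how far these minimizers are from the true template in the presence of noise, and how the penalty on the fields should be weighted.

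Later work shows that the first question is a real one. Joint minimization over template and deformations was seen to fail on noisy data in [2]. Lower bounds for Fréchet means in deformable models appear in [3], and an asymptotic bias is proved and quantified in [6, 7, 13], mainly for isometric group actions. These results do not say how strong a penalty must be to prevent flows from fitting the noise on a fine grid.

We answer this for Hölder penalties. The answer is a power of the number of pixels, and it depends on the two features of the model in [4]: the images are planar and the fields are stationary. We first prove that such flows stretch only polynomially on average, even when they are compressible (Theorem 1). We then construct fields that attain this bound, up to logarithms, while fitting arbitrary data (Theorem 2). These two results place the boundary of mean-square consistency on the line $2\beta+s=3$ (Theorems 3 and 4). For instance, with a weight that does not grow with $N$, the critical smoothness is $s=3$. For the $C^2$ penalty, the critical weight for recovering the template is $N^{1/2}$.

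Section 2 describes the model. Section 3 states the two results on flows, and Sect. 4 their statistical consequences. Section 5 compares them with earlier work, and Sect. 6 lists what remains open. The proofs are in Appendix A.

## 2 Model for Warped Images

### 2.1 Stationary Flows

Let $\Omega=[0,1]^2$. For real $s\ge1$, let $\|\cdot\|_s$ be the usual $C^s$ norm on $\mathbb R^2$, which is the Hölder norm when $s$ is not an integer.

**Definition 1** (Admissible Fields) For $A>0$, $\mathcal V_A^s$ is the set of $C^s$ fields $v:\mathbb R^2\to\mathbb R^2$ that vanish outside $\Omega$ and satisfy $\|v\|_\infty\le A$. The flow of $v$ is written $\Phi_v^t$, and $\Phi_v=\Phi_v^1$.

The bound on the speed plays the role of the bound on the basis coefficients in [4].

### 2.2 Observations and Penalized Contrast

The pixels form the grid $\mathcal P=\{1/m,\dots,1\}^2$, with $N=m^2$, and $|u|_{\mathcal P}^2=\sum_{p\in\mathcal P}u(p)^2$. We observe
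$$I_i(p)=I^\star\circ\Phi_{v_i^\star}(p)+\varepsilon_i(p),\qquad p\in\mathcal P,\quad i=1,\dots,n.$$
Let $\mathcal Z$ be the set of $R$-Lipschitz functions $\Omega\to[-B,B]$. Let $\mathcal V\subset\mathcal V_A^s$ be a set of fields, which may depend on $N$. Fix $\lambda_0>0$ and $0\le\beta<1$, and put $\lambda_1=\lambda_0N^\beta$.

**Definition 2** (M-Estimator) An estimator is any $(\hat Z,\hat v_1,\dots,\hat v_n)\in\mathcal Z\times\mathcal V^n$ at which
$$\frac1n\sum_{i=1}^n\Big(|I_i-Z\circ\Phi_{v_i}|_{\mathcal P}^2+\lambda_1\|v_i\|_s^2\Big)\tag{2.1}$$
is within $1$ of its infimum. Its mean square error is
$$\mathcal R=\frac1{nN}\sum_{i=1}^n|\hat Z\circ\Phi_{\hat v_i}-I^\star\circ\Phi_{v_i^\star}|_{\mathcal P}^2 .$$

This is the contrast (3.5) of [4] with a Hölder penalty on the fields. The template is constrained to a compact set, as in Theorem 1 of [4], instead of being penalized.

### 2.3 Assumptions

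**A1** The $\varepsilon_i(p)$ are i.i.d., centered, bounded, of variance $\sigma^2>0$, and independent of the fields $v_i^\star$.

**A2** $I^\star\in\mathcal Z$.

**A3** $v_i^\star\in\mathcal V$ and $\|v_i^\star\|_s\le L_0$ for all $i$, where $L_0$ is a constant.

## 3 Flexibility of Stationary Flows

### 3.1 A Polynomial Bound on Stretching

Gronwall's lemma gives $|D\Phi_v|\le e^{\|Dv\|_\infty}$, and exponential stretching does occur at a saddle point. On average the stretching is much smaller.

**Theorem 1** *Let $2\le s\le3$, $A\ge1$ and $L\ge2A$. If $v\in\mathcal V_A^s$ and $\|v\|_s\le L$, then*
$$\int_\Omega|D\Phi_v|\,dx\le C_s\,A^2L^{2/(s-1)}(\log L)^4 .$$

Since $\Phi_v^t=\Phi_{tv}$, it follows that $\int_\Omega|D\Phi_v^t|=O(t^{2s/(s-1)}\log^4t)$ as $t\to\infty$, for every such field.

### 3.2 Warping a Grating onto an Arbitrary Image

Let $Z_\ell(x)=\sin(2\pi x_1/\ell)$.

**Theorem 2** *There is an absolute constant $C_1$ with the following property. Let $s\ge1$ and $0<\ell\le1/C_1$, and let $N$ be large enough in terms of $s$ and $\ell$. For every $I:\mathcal P\to[-1,1]$ there is a smooth field $v$, supported in the interior of $\Omega$, such that*
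$$\|v\|_\infty\le C_1\ell,\qquad\|v\|_s\le C_{s,\ell}\,N^{(s-1)/4}(\log N)^{2s+2},$$
*and $Z_\ell\circ\Phi_v=I$ at all but $C_1\ell N$ pixels.*

Each theorem shows that the other is sharp.

**Corollary 1** *Fix $2\le s\le3$, $A$ and $R$. Suppose that $Z$ is $R$-Lipschitz, that $v\in\mathcal V_A^s$, and that $Z\circ\Phi_v$ equals the $\pm1$ checkerboard on at least nine tenths of the pixels. Then, for some $c>0$ and all large $N$,*
$$\|v\|_s\ge c\,N^{(s-1)/4}(\log N)^{-2(s-1)}.$$
*For $2\le s\le3$, neither the exponent $2/(s-1)$ in Theorem 1 nor the exponent $(s-1)/4$ in Theorem 2 can be lowered.*

## 4 Statistical Estimation of the Template

In this section, constants and the meaning of "$N$ large" do not depend on $n$.

### 4.1 Convergence Above the Threshold

Put $\kappa=2/(s-1)$ for $2\le s\le3$, and $\kappa=3/s$ for $s>3$.

**Theorem 3** *Assume A1–A3 with $s\ge2$, and let $\mathcal V\subset\mathcal V_A^s$ be arbitrary. For $N$ large, with probability at least $1-1/N$, every estimator has the following properties, with $C$ independent of $\mathcal V$.*

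*(i) $\mathcal R\le C\big(N^{\beta-1}+N^{(\kappa(1-\beta)-1)/2}(\log N)^5\big)$. This tends to $0$ whenever $2\beta+s>3$.*

*(ii) If $\beta>1/2$, there is a $C$-bi-Lipschitz diffeomorphism $\psi$ of $\Omega$ with*
$$\|\hat Z-I^\star\circ\psi\|_\infty\le CN^{-(1-\beta)/4}.$$

### 4.2 A Lower Bound Below the Threshold

A lower bound requires enough fields. Call a sequence $(e_k)$ of $C^s$ fields vanishing outside $\Omega$ *complete* if its closed span in $C^s$ contains every smooth field supported in the interior of $\Omega$. Let $\varepsilon_+>0$ be the essential supremum of the noise.

**Theorem 4** *Assume A1–A3 with $s\ge1$ and $2\beta+s<3$. Suppose that $B\ge\|I^\star\|_\infty+\|\varepsilon\|_\infty$, and that $R$ is large enough in terms of $A$, $B$, $L_0$, $I^\star$ and the law of the noise. Let $\mathcal V=\mathcal V_A^s$, or let $\mathcal V=\mathcal V_A^s\cap\operatorname{span}(e_1,\dots,e_K)$ with $(e_k)$ complete and $K$ large enough depending on $N$. For $N$ large, with probability at least $1-C/N$, every estimator satisfies*
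$$\mathcal R\ge\sigma^2/4\qquad\text{and}\qquad\inf_{\psi:\Omega\to\Omega}\|\hat Z-I^\star\circ\psi\|_\infty\ge\varepsilon_+/2 .$$

The failure thus occurs for every Lipschitz template and every noise law allowed by A1, in a correctly specified model. Collecting more images does not remove it.

## 5 Discussion

### 5.1 Comparison with Earlier Results on Flows

The closest results to Theorem 1 that we know are those of Bonicatto and Marconi [5] and Marconi [12]. They obtain regularity estimates for planar stationary flows, growing linearly in time in the divergence-free case. Their arguments use a Hamiltonian, and so require incompressibility or near incompressibility. We share with them the idea of comparing travel times along neighboring orbits.

For general fields, flows on surfaces have zero entropy [17]. Yomdin's theory [16] (see also [10]) then gives subexponential growth in the $C^\infty$ case, but leaves an exponential term at finite smoothness. We know of no earlier polynomial bound for general compressible fields. The use of Taylor polynomials and Bézout's theorem in Lemma 3 follows Yomdin [15].

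Liu, Lü and Zuazua [11] prove that stationary flows interpolate any injective finite correspondence, with bounds that are superexponential in the number of points. They also use corrections localized near individual orbits. Theorem 2 asks for less, namely one gray level at most of the points of a grid, and obtains the optimal power. Its stream function is a finite version of Whitney's example [14], in the form of a sum of two staircases [8]. Related Hamiltonians serve as counterexamples for rough fields in [1, 12].

### 5.2 Other Choices of Penalty

The proof of Theorem 3 uses only that the penalty is at least $c\|v\|_s^2$ and is bounded on the true fields. It therefore applies to the quadratic penalty $\|v\|_{H^r}^2$ for $r>s+1$, when the true fields are bounded in $H^r$.

The proof of Theorem 4 uses only that the penalty lies between $0$ and $C\|v\|_s^2$. Under its other hypotheses, the $H^1$ penalty therefore fails for all $\beta<1$, and the $H^2$ penalty fails for $\beta<1/2$.

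## 6 Conclusion and Perspectives

For Hölder penalties of order $s\ge2$, we have located the boundary of mean-square consistency at $2\beta+s=3$. We have not treated the boundary itself. For $s>2$, we do not know whether the template is recovered in supremum norm, up to a diffeomorphism, when $2\beta+s>3$ and $\beta\le1/2$. The conditions obtained for Sobolev penalties do not match. The sharp form of Theorem 1 outside $2\le s\le3$ is also left open.

## Appendix A

Notation introduced in a subsection is local to it.

### A.1 Proof of Theorem 1

Implicit constants depend only on $s$, and we may assume that $L$ is large. Put
$$\alpha=s-1\in[1,2],\qquad k=L^{2/\alpha},\qquad\tau=\operatorname{tr}Dv,\qquad\Delta=\det Dv .$$
An *$r$-square* is a dyadic subsquare $Q$ of $\Omega$ of side $r$, and $S_Q=1+\sup_Q|Dv|$. On an $r$-square, Taylor's formula gives
$$v=P+U,\qquad\deg P\le2,\qquad|D^jU|\lesssim Lr^{s-j}\quad(j=0,1,2).\tag{A.1}$$
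Taking $r\asymp L^{-1/\alpha}$ shows that $\Lambda:=1+\|Dv\|_\infty\lesssim AL^{1/\alpha}$.

Three constants are chosen in this order: $S_0\ge4$ from Lemma 2, then $K=e^{S_0}$, then a small $c_0\le1/K$. Let $r_0$ be the largest dyadic number not exceeding $c_0L^{-1/\alpha}$.

Define maps to $\mathbb R^4$ by $G(x)=(x,v(x))$ and $V=DG\,v=(v,Dv\,v)$. Set
$$\mathcal J=1+\sum_{i,j}|dV_i\wedge dG_j|,\qquad\rho_\pm(y)=\max_{0\le t\le1}|v(\Phi_v^{\pm t}y)|\le A .$$

The first lemma reduces the theorem to an integral in which the flow appears only through $\rho_\pm$.

**Lemma 1**
$$\int_\Omega|D\Phi_v|\lesssim1+\int_{\{v\ne0\}}\Big(\frac{(\rho_++\rho_-)(1+|Dv|)}{|V|}+\frac{\rho_+\rho_-\,\mathcal J}{|V|^2}\Big).\tag{A.2}$$

*Proof* Almost everywhere on $\{v=0\}$ we have $Dv=0$, and hence $D\Phi_v=\mathrm{Id}$. On the invariant set $\{v\ne0\}$ consider the $C^1$ form $\theta=|V|^{-2}\sum_iV_i\,dG_i$. It satisfies $\theta(v)=1$ and $|\theta|\le(1+|Dv|)/|V|$. Moreover $d\theta=\omega\,dx_1\wedge dx_2$ with $|\omega|\lesssim\mathcal J/|V|^2$.

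Let $x_t=\Phi_v^tx$, $w_t=v(x_t)$, $J_t=\det D\Phi_v^t(x)$ and $\xi_t=D\Phi_v^t(x)\xi_0$. Then $\det(w_t,\xi_t)=J_t\det(w_0,\xi_0)$, and Cartan's formula gives
$$\frac d{dt}\theta(\xi_t)=d\theta(w_t,\xi_t)=\omega(x_t)J_t\det(w_0,\xi_0).$$
Every vector $\xi$ equals $\theta(\xi)v+\det(v,\xi)\theta^\perp$, where $\theta^\perp$ is $\theta$ turned by a right angle. Therefore
$$|D\Phi_v(x)|\le|w_1||\theta_x|+J_1|w_0||\theta_{\Phi_vx}|+|w_0||w_1|\int_0^1|\omega(x_t)|J_t\,dt .$$
Integrate in $x$. The changes of variable $y=\Phi_vx$ and $y=x_t$ absorb the Jacobians and give (A.2). □

**Lemma 2** *Let $\Gamma\ge1$ and $S\ge1$.*

*(a) There is $S_0=S_0(s)$ such that, if $S\ge S_0$ and $Lr^\alpha\le1$, the number of $r$-squares with $S_Q\ge S$ and $\inf_Q|v|\le\Gamma S_Qr$ is $\lesssim_\Gamma r^{-1}(L/S)^{1/\alpha}$.*

*(b) The number of $r$-squares containing a point where $|v|\le\Gamma Sr$ and $|D^2v|\ge S/(\Gamma r)$ is $\lesssim_\Gamma(L/S)^{2/\alpha}$.*

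*Proof* (a) By summing a geometric series, it suffices to count the squares with $S\le S_Q<2S$. We may assume $S\le1+L$. On such a square, $|v|\le C_\Gamma Sr$ and $Dv$ is within $O(1)$ of an affine map. If $S_0$ is large, some $|\partial_jv_i|$ thus exceeds $cS$ on a fixed fraction of $Q$.

Cut each segment of $\Omega$ parallel to the $j$th axis into $O((L/S)^{1/\alpha})$ intervals on which $\partial_jv_i$ is within $cS/4$ of an affine function. In each of them, $\{|\partial_jv_i|\ge cS\}$ lies in two intervals on which $v_i$ is monotone. Hence
$$\int_{\{|v|\le C_\Gamma Sr,\ |\partial_jv_i|\ge cS\}}|\partial_jv_i|\lesssim_\Gamma Sr(L/S)^{1/\alpha}.$$
Each square contributes $\gtrsim Sr^2$ to one of these four integrals, which proves (a).

(b) Let $c$ be small in terms of $\Gamma$ and $s$. If $Lr^\alpha\ge cS$, count all $r^{-2}$ squares. Otherwise, consider those of our points at which $M\le|D^2v|<2M$, where
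$$M\ge S/(\Gamma r)\ge Lr^{\alpha-1}/(\Gamma c).$$
For $s=2$ there are none. For $s>2$, choose a dyadic $b\asymp(M/L)^{1/(\alpha-1)}$ such that $D^2v$ varies by at most $M/100$ over distances $10b$. Then $r\le b\le1$.

Take a $b$-square containing one of these points. There are a component $u$ of $v$ and two directions at angle $\pi/6$ along which $|\partial^2u|\asymp M$ on the concentric square of side $5b$. Draw the lattice of parallelograms of side $r$ in these directions. Within the larger square, each of the $O(b/r)$ lattice lines meets $\{|u|\le C_\Gamma Mr^2\}$ in at most two intervals, of length $O_\Gamma(r)$.

Any cell containing one of our points has a boundary point in that set. Indeed, $|u|\le\Gamma^2Mr^2$ at the point, and $u$ is within $O(Mr^2)$ of an affine function on a chord through it. So either $|u|\le C_\Gamma Mr^2$ at an end of the chord, or $u$ changes sign on the boundary of the cell.

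Each $b$-square thus contributes $O_\Gamma(b/r)$ squares, for a total of $O_\Gamma(1/(br))$. Summing over $M$ in geometric progression gives the bound
$$r^{-1}(Lr/S)^{1/(\alpha-1)}=(L/S)^{2/\alpha}\,(Lr^\alpha/S)^{\frac{2-\alpha}{\alpha(\alpha-1)}}\le(L/S)^{2/\alpha}.\qquad\square$$

**Lemma 3** *Let $\eta$ be dyadic, and let $E\subset\{|V|\le\eta\}$ be a measurable set covered by $\nu$ dyadic subsquares of $\Omega$ of side $\min(\eta,r_0)$. Then*
$$\int_E\mathcal J\lesssim\eta^2(\nu+k\log L).$$
*The term $k\log L$ may be omitted if $\eta\le L^{-3}$.*

*Proof* Call an $r$-square with $r\le\min(\eta,r_0)$ *good* if $S_QLr^s\le\eta$. On a good square use (A.1). We have $|DP|\lesssim S_Q$, and $|D^2P|\lesssim S_Q/r$ because $DP$ is affine. Also
$$Dv\,v-DP\,P=DU\,v+DP\,U .$$
Place the origin at the center of $Q$. For each component $f$ of $V$ or $G$, we obtain a polynomial $p$ of degree at most $3$ with
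$$|p|\lesssim\eta,\qquad|\nabla(f-p)|\lesssim\eta/r\qquad\text{on }Q\cap\{|V|\le\eta\}.$$
For two such pairs $(f,p)$ and $(g,q)$, on the same set,
$$|df\wedge dg|\lesssim|dp\wedge dq|+(\eta/r)(|\nabla p|+|\nabla q|)+\eta^2/r^2 .$$
The first term has integral $O(\eta^2)$, by the area formula and Bézout's theorem. A cubic has at most three intervals of monotonicity on a line, so $\int_{Q\cap\{|p|\le C\eta\}}|\nabla p|\lesssim r\eta$. Each good square therefore contributes $O(\eta^2)$.

Start from the $\nu$ squares, and repeatedly subdivide those that meet $E$ and are not good. Such a square has $S_Q>1/(Lr^\alpha)\ge S_0$ and $\inf_Q|v|\le\eta\le S_Qr$. By Lemma 2(a) there are $O(k)$ of them at each scale. Every square with $r\le\min(\eta,L^{-3})$ is good, so only $O(\log L)$ scales occur, and none occurs if $\eta\le L^{-3}$. □

The main contribution to (A.2) comes from slow points whose orbits speed up in both time directions. We now locate them. For dyadic $r\le r_0$, a point $z$ with $|v(z)|\le Kr$ is called

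- an *$r$-fold* if $|D^2v(z)|>c_0/r$;
- an *$r$-root* if it is not an $r$-fold, $|\Delta(z)|\ge1$ and $|Dv(z)^{-1}v(z)|\le3Kr$.

**Lemma 4** *If $|V(y)|\le r$ and $\min(\rho_+(y),\rho_-(y))>Kr$, there is an $r$-fold or an $r$-root within distance $Kr$ of $y$.*

*Proof* Replacing $v$ by $-v$ if necessary, assume $\tau(y)\le0$, and put $T=1-\tau(y)\ge1$. By the Cayley–Hamilton theorem, $w(t)=v(\Phi_v^ty)$ satisfies
$$\ddot w=\tau\dot w-\Delta w+D^2v(w,w).$$
The quantity $\mathcal E=|w|^2+|\dot w|^2/T$ is at most $r^2$ at time $0$, and first reaches $K^2r^2$ at some time $t_1\le1$. The arc traced up to time $t_1$ has length at most $Kr$.

Suppose that this arc contains no $r$-fold. Then $|\tau-\tau(y)|\le2$ and $|D^2v(w,w)|\le|w|$ along it. If also $|\Delta|\le T$ along it, then
$$\tfrac12\dot{\mathcal E}\le3|w||\dot w|-|\dot w|^2+3|\dot w|^2/T\le3\mathcal E .$$
This gives $\mathcal E(t_1)\le e^6r^2<K^2r^2$, a contradiction. So $|\Delta|>T$ at some point of the arc. At that point
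$$|Dv^{-1}w|=\frac{|\tau w-\dot w|}{|\Delta|}\le\frac{(T+1)Kr+\sqrt T\,Kr}{T}\le3Kr .\qquad\square$$

**Lemma 5** *For $\mu\ge1$, the $r$-roots with $|\Delta|\ge\mu^2$ are covered by $\lesssim(L/\mu)^{2/\alpha}(\log L)^3$ discs of radius $r$.*

*Proof* To such a root $z$ attach the dyadic $S$ with $S\le|Dv(z)|<2S$, and the largest dyadic
$$b\le\min\big(S/|D^2v(z)|,\ (S/L)^{1/\alpha}\big).$$
Then $\max(1,\mu/2)\le S\le L$ and $\max(r,1/(2L))\le b\le1$. There are $O(\log^2L)$ classes $(S,b)$, and we fix one.

The class meets $\lesssim(L/S)^{2/\alpha}$ of the $b$-squares. This is trivial if $2b>(S/L)^{1/\alpha}$. Otherwise its points satisfy $|D^2v|\ge S/(2b)$ and $|v|\le KSb$, and Lemma 2(b) applies.

It remains to cover the part of the class lying in a disc of radius $c_1b$, centered at a point $z_0$ of the class, by $\lesssim(S/\mu)^{2/\alpha}\log L$ discs of radius $r$. Here $c_1$ is a small constant. We may assume that $r/b$ is smaller than a suitable constant, since otherwise $O(1)$ discs suffice.

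The map $y\mapsto v(z_0+by)/(Sb)$ has $C^s$ norm $O(1)$ on the unit disc. Separate rotations of the source and the target preserve the definition of a root. We may thus assume that $\nabla v_1(z_0)=(|Dv(z_0)|,0)$. In the box of half-side $2c_1b$ around $z_0$, we then have $\partial_1v_1\ge S/2$ and $|Dv|\le3S$, and $\{v_1=0\}$ is a graph $x_1=g(x_2)$ crossing the box, with $|g'|\le1$.

Put $f(t)=v_2(g(t),t)$, so that $f'=\Delta/\partial_1v_1$ on the graph. By the implicit function theorem for the rescaled map, $f'$ is within $O(S(h/b)^\alpha)$ of an affine function on every interval of length $h$.

Let $z$ be a point of the class in the disc, and let $z'=(g(z_2),z_2)$. Then $|z-z'|\le2Kr/S$. Since $Lr^\alpha\le c_0$, we have $|D^2v|\le CKc_0/r$ on the segment $[z,z']$. Hence $|\Delta(z')-\Delta(z)|\le C'K^2c_0$, with $C$ and $C'$ independent of $c_0$. We choose $c_0$ so that this is at most $1/2$. Next, Taylor's formula and Cramer's rule give
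$$\partial_1v_1(z)f(z_2)=\det(\partial_1v(z),v(z'))=\det(\partial_1v(z),v(z))+O(r/S)=O(r|\Delta(z)|).$$
Consequently
$$|f'(z_2)|\asymp|\Delta(z)|/S\ge\mu^2/S,\qquad|f(z_2)|\lesssim r|f'(z_2)|.\tag{A.3}$$

Cut the domain of $f$ into $O((S/\mu)^{2/\alpha})$ intervals on which $f'$ is within a small multiple of $\mu^2/S$ of an affine function. In each, the points satisfying the first part of (A.3) lie in $O(\log L)$ subintervals on which $f'$ keeps its sign and varies by a bounded factor. In one such subinterval, any two points satisfying the second part are $O(r)$ apart. Since $|g'|\le1$ and $|z-z'|\lesssim r$, this gives the required cover. □

We can now bound (A.2).

*The region $|V|>r_0$.* The first term contributes $\lesssim A\Lambda/r_0\lesssim A^2k$. Since $|V|\lesssim L^2$, there are $O(\log L)$ dyadic shells $\eta/2<|V|\le\eta$. By Lemma 3 with $\nu=r_0^{-2}$, the second term contributes $\lesssim A^2k\log^2L$.

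On a shell $r/2<|V|\le r$ with $r\le r_0$ dyadic, the integrand is $\lesssim W\mathcal J/r^2$, where
$$W=(\rho_++r)(\rho_-+r)\lesssim A^2 .$$
We split each shell according to how many of $\rho_+$ and $\rho_-$ exceed $Kr$.

*Neither exceeds $Kr$.* Here $W\lesssim r^2$. By Lemma 3, all shells together contribute $\lesssim\int_{\Omega\cap\{|V|\le r_0\}}\mathcal J\lesssim\log L$.

*Exactly one exceeds $Kr$.* Follow the orbit until its speed reaches $Kr$. By Gronwall's lemma, it passes through a point where $|Dv|\ge\log K=S_0$. Lemma 2(a) then covers this part of the shell by $O(L^{1/\alpha}/r)$ of the $r$-squares. Also $W\lesssim r\min(A,e^\Lambda r)$. Lemma 3 bounds the total by a multiple of
$$A^2k\log^2L+L^{1/\alpha}\sum_r\min(A,e^\Lambda r)\lesssim A^2k\log^2L+L^{1/\alpha}A\Lambda\lesssim A^2k\log^2L .$$

*Both exceed $Kr$, and $r\ge L^{-5}$.* The $r$-folds meet $O(k)$ of the $r$-squares, by Lemma 2(b) with $S=1$. By Lemmas 4 and 5, this part of the shell is covered by $O(k\log^3L)$ such squares. Lemma 3 shows that the $O(\log L)$ shells contribute $\lesssim A^2k\log^4L$.

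*Both exceed $Kr$, and $r<L^{-5}$.* There are no $r$-folds, so each point $y$ is within $Kr$ of an $r$-root $z$. Sort the points by the dyadic $\mu\in[1,L]$ with $\mu^2\le|\Delta(z)|<4\mu^2$.

For one choice of sign, both eigenvalues of $\pm Dv(z)$ have real part at most $2\mu$. The Schur form then gives $|e^{\pm tDv(z)}|\le2Le^{2\mu t}$ for $0\le t\le1$. Follow the orbit of $y$ in that time direction. While it stays within $L^{-3}$ of $y$, we have $|Dv-Dv(z)|\le2L^{-2}$, so Duhamel's formula and Gronwall's lemma bound its speed by $3Le^{2\mu}r$. Either this bound holds up to time $1$, or $3Le^{2\mu}r\ge L^{-3}$. In both cases
$$W\lesssim A^2\min(1,L^4e^{2\mu}r).$$
The sum of the right side over dyadic $r$ is $\lesssim A^2(\mu+\log L)$. By Lemmas 3 and 5, the contribution is at most a multiple of
$$A^2\log^3L\sum_\mu(L/\mu)^{2/\alpha}(\mu+\log L)\lesssim A^2k\log^4L,$$
because $2/\alpha\ge1$. This proves Theorem 1. □

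### A.2 Proof of Theorem 2

Points are now written $(x,y)$. We first build a vertical strip, called a gate. It stops the orbits that enter at equally spaced heights, and lets through those that enter very slightly higher.

**Lemma 6** *Let $J$ be a large integer, depending on $s$, and put $H=4^{-J}$ and $\delta=H^{s+2}$. There is a smooth field $u$ on $\mathbb R^2$, $1$-periodic in $y$ and equal to $(1,0)$ for $|x|\ge1$, such that:*

*(a) $u_1\ge0$, $|u|$ is bounded by an absolute constant, and $\|u\|_s\lesssim_s2^{J(s-1)}J^{2s+2}$;*

*(b) for $j\in\mathbb Z$, the orbit of $(-1,jH)$ never reaches $x=1$;*

*(c) the orbit of $(-1,jH+\delta)$ reaches $x=1$ at a time $T_j$, and $H\sum_{0\le j<1/H}T_j\le64$.*

*Proof* *Two staircases.* Put $\gamma=2^{-J}$ and start from $[0,1/2]$. At stage $l=1,\dots,J$, remove from each remaining interval a central gap of length $2^{-l}/(2l(l+1))$. This leaves intervals $I_\omega$, $\omega\in\{0,1\}^J$, in lexicographic order. They have centers $z_\omega$ and common length
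$$\gamma\,\frac{J+2}{4J+4}\in[\gamma/4,\gamma/2].$$
Let $e_\omega=\sum_l\omega_l4^{-l}$. Across a gap of stage $l$, $e_\omega$ increases by an amount in $[\frac23 4^{-l},4^{-l}]$, and $\gamma z_\omega$ increases by at most $\frac34 4^{-l}$.

On $I_\omega$ set $f=e_\omega$ and $g(y)=2e_\omega+\gamma(y-z_\omega)$. On each gap, let $f'$ and $g'-\gamma$ be the appropriate multiples of one fixed nonnegative smooth bump, rescaled to the gap. Extend $f$ by constants outside $[0,1/2]$. Extend $g$ so that $g(y+1)=g(y)+1$, using one more bump on $(1/2,1)$.

All the multiples are positive, by the bounds above and because $2e_\omega<2/3$. Hence $g'\ge\gamma$. On a gap of stage $l$, the $i$th derivatives of $f$ and $g$ are $\lesssim_i4^{-l}(2^ll^2)^i$ for $i\ge1$.

*A Hamiltonian field.* Let $\chi$ be smooth, with values in $[0,1]$, supported in $(-1,1)$ and equal to $1$ on $[0,1/2]$. Put
$$\Psi=y+\chi(x)\big(f(x)+g(y)-y\big),\qquad u=(\partial_y\Psi,-\partial_x\Psi).$$
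This field satisfies (a), directly for integer $s$ and by interpolation otherwise. Since $\partial_y\Psi\ge\gamma$, the orbit of $(-1,c)$ is the level set $\{\Psi=c\}$, which is a graph over $x$. Its crossing time $T(c)=\int_{-1}^1dx/\partial_y\Psi$ is $1$-periodic. The change of variable $c=\Psi(x,y)$ gives $\int_0^1T(c)\,dc=2$.

On each square $I_\omega\times(I_{\omega'}+i)$, $i\in\mathbb Z$, the field is $(\gamma,0)$. The value of $\Psi$ at the center is $i+e_\omega+2e_{\omega'}$. By uniqueness of base $4$ expansions, these values run through $H\mathbb Z$ exactly once. On each square, $\Psi$ stays within $H/4$ of its central value.

For $\vartheta\in[0,1]$ put $c_j=jH+\vartheta H/32$. The integral over $\vartheta$ of $H\sum_{0\le j<1/H}T(c_j+\delta)$ is at most $32\int_0^1T=64$. Fix a $\vartheta$ for which this sum is at most $64$.

*Obstacles.* Let $b$ be smooth, with values in $[0,1]$, supported in $(-1,1)$ and equal to $1$ on $[-1/2,1/2]$. In the square of central value $jH$ and center $(x_0,y_0)$, use the coordinates
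$$X=32(x-x_0)/\gamma,\qquad Y=32(y-y_0)/\gamma-\vartheta .$$
The levels $c_j$ and $c_j+\delta$ meet no other square. In this one they are the lines $Y=0$ and $Y=Y_0:=32H^{s+1}$. Replace the field there by
$$\gamma\Big(1-b(X)b(Y),\ \ \Theta\,[b(X+2)-b(X-2)]\,Y\,b(Y/2)\Big),\qquad\text{where }Y_0\,e^{\Theta\int b}=1 .$$
The change is supported in $\{|X|\le3,\ |Y|\le2\}$, which is inside the square. Since $\Theta\lesssim_sJ$, property (a) is preserved.

The orbit on $Y=0$ never passes the equilibrium at $X=-1/2$. The orbit entering at $Y_0$ rises to $Y=1$ while $-3\le X\le-1$. It then passes the obstacle, and returns to $Y_0$ while $1\le X\le3$. Its horizontal speed is $\gamma$ throughout, so its crossing time is still $T(c_j+\delta)$. Translating the field down by $\vartheta H/32$ gives (b) and (c). □

We now prove the theorem, assuming $\ell<1/4$.

*Placing the gates.* Choose $J$ so that $d=4^J/m\in(\ell^2/4,\ell^2]$. Define
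$$v^0(x,y)=4\ell\,u\big((x-i\ell)/d,\ y/d\big)\qquad\text{for }|x-i\ell|\le\ell/2,\quad i\in\mathbb Z .$$
This is a uniform stream of speed $4\ell$, interrupted by gates $|x-i\ell|\le d$. Since $dH=1/m$, the heights at which orbits are stopped include all pixel rows. Since $2^J\asymp_\ell N^{1/4}$, the field $v^0$ obeys the two norm bounds of the theorem.

Let $C_0$ be an absolute constant with $\|v^0\|_\infty\le(C_0-2)\ell$. Call a pixel in row $j$ *active* if $T_j\le1/\ell$, if it is more than $2d$ from each line $x=i\ell$, and if it is at least $C_0\ell$ from $\partial\Omega$. By (c) and Markov's inequality, all but $O(\ell N)$ pixels are active.

*Choosing an offset for each pixel.* Let $p$ be active, and let $x=i\ell$ be the center of the next gate on its right. The orbit of $p$ reaches this gate at a time at most $1/4$. Suppose that it enters, at that same time, at height $p_2+o$ with $0\le o\le d\delta$. Let $X_p(o)$ be its abscissa at time $1$, computed with all later gates removed.

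The function $X_p$ is continuous, and $X_p(0)\le i\ell+d$ by (b). For $o=d\delta$ the crossing takes time $dT_j/(4\ell)\le1/4$, so $X_p(d\delta)\ge i\ell+2\ell$. The grating takes all values in $[-1,1]$ for abscissas in $[i\ell+\ell/4,\,i\ell+3\ell/4]$. Hence there is $o_p\in[0,d\delta]$ such that $X_p(o_p)$ lies in this interval and
$$\sin(2\pi X_p(o_p)/\ell)=I(p).$$

*Producing all offsets with one field.* Let $p'$ be the next active pixel to the right of $p$, in the same row and before the gate. Put $t_p=o_p-o_{p'}$, with $o_{p'}=0$ if there is none. Let $\varphi$ be smooth, supported in $(0,1)$ and of integral $1$. Add to $v^0$ the vertical field with second component
$$\sum_{p\text{ active}}4\ell\,t_p\,m\,\varphi\big(m(x-p_1)\big)\,b\big(2m(y-p_2)\big).$$
The terms have disjoint supports, which avoid the gates. Since $m|t_p|\le H^{s+1}$, the added field has supremum at most $\ell$ and $C^s$ norm $O_{s,\ell}(1)$.

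The term of index $p$ lifts by exactly $t_p$ any orbit that crosses it while staying within $1/(4m)$ of the row. Along the orbit of $p$, the lifts telescope and the height stays within $O(d\delta)$ of the row. The orbit therefore enters its gate at height $p_2+o_p$, at the original time. After the gate, the added field does not affect the abscissa. Since $u_1\ge0$ and $X_p(o_p)<(i+1)\ell-d$, the orbit meets no later gate before time $1$. Its final abscissa is thus $X_p(o_p)$.

Finally, multiply the field by a cutoff with values in $[0,1]$, supported in the interior of $\Omega$ and equal to $1$ at the points of $\Omega$ at distance at least $\ell$ from $\partial\Omega$. The orbits of active pixels are unchanged up to time $1$, and the norm bounds are preserved. □

### A.3 Proofs of Corollary 1 and Theorem 3

For $u:\mathcal P\to\mathbb R$, let $\mathrm{TV}(u)=\sum|u(p)-u(q)|$, the sum being over pairs of adjacent pixels. The next lemma is the classical oscillation estimate for planar homeomorphisms.

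**Lemma 7** *If $Z$ is $R$-Lipschitz and $v\in\mathcal V_A^s$, then $\mathrm{TV}(Z\circ\Phi_v)\lesssim R\sqrt N\int_\Omega|D\Phi_v|$.*

*Proof* Let $p$ and $q$ be adjacent, and let $1/m<r<2/m$. The image under $\Phi_v$ of the disc of center $p$ and radius $r$ has the same diameter as its boundary. Hence
$$|\Phi_v(p)-\Phi_v(q)|\le\int_{|x-p|=r}|D\Phi_v| .$$
Average over $r$ and sum over the pairs; the discs have bounded overlap. Outside $\Omega$ we have $D\Phi_v=\mathrm{Id}$, and this part is absorbed because $\int_\Omega|D\Phi_v|\ge1$. □

*Proof of Corollary 1* The hypothesis gives $\mathrm{TV}(Z\circ\Phi_v)\ge N$ for large $N$. By Lemma 7, $\int_\Omega|D\Phi_v|\gtrsim\sqrt N/R$, and Theorem 1 gives the lower bound on $\|v\|_s$. Both inequalities apply to the fields that Theorem 2 provides for the checkerboard when $C_1\ell\le1/10$. This proves that the two exponents are optimal. □

**Lemma 8** *Under A1, for each $i$, with probability at least $1-N^{-2}$,*
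$$|\langle\varepsilon_i,u\rangle|\le C\log N\,\big(\sqrt N\|u\|_\infty+\mathrm{TV}(u)\big)\qquad\text{for all }u:\mathcal P\to\mathbb R .$$

*Proof* Let $\mathsf D$ be the edge–vertex incidence matrix of the grid. Hütter and Rigollet [9, Proposition 4] prove that the columns $s_e$ of its pseudo-inverse have Euclidean norm $O(\sqrt{\log N})$. Writing $\bar u$ for the mean of $u$, we have $u=\bar u\mathbf 1+\sum_e(\mathsf Du)_es_e$. Apply Hoeffding's inequality and a union bound to $\langle\varepsilon_i,\mathbf 1\rangle$ and to the at most $2N$ variables $\langle\varepsilon_i,s_e\rangle$. □

*Proof of Theorem 3* Call $i$ *regular* if the inequality of Lemma 8 holds. By Markov's inequality, with probability at least $1-1/N$, at most $n/N$ indices are not regular. We work on this event.

Put $u_i=\hat Z\circ\Phi_{\hat v_i}-I^\star\circ\Phi_{v_i^\star}$ and $L_i=\|\hat v_i\|_s$. Comparing (2.1) at the estimator and at the true parameters gives
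$$\frac1n\sum_i\big(|u_i|_{\mathcal P}^2+\lambda_1L_i^2\big)\le\lambda_1L_0^2+1+\frac2n\sum_i\langle\varepsilon_i,u_i\rangle .$$
We always have $2\langle\varepsilon_i,u_i\rangle\le C_2N$ for a constant $C_2$. The irregular indices thus contribute $O(1)$ to the right side.

Let $i$ be regular. If $\lambda_1L_i^2/2\ge C_2N$, then $2\langle\varepsilon_i,u_i\rangle\le\lambda_1L_i^2/2$. Otherwise $L_i\lesssim(N/\lambda_1)^{1/2}$, and Theorem 1 with Lemmas 7 and 8 gives
$$2\langle\varepsilon_i,u_i\rangle\lesssim\sqrt N\,(1+L_i)^\kappa(\log N)^5 .$$
For $s>3$ we have used Theorem 1 at $s=3$, together with the interpolation inequality $\|v\|_3\lesssim\|v\|_\infty^{1-3/s}\|v\|_s^{3/s}$.

In either case $2\langle\varepsilon_i,u_i\rangle\le\lambda_1L_i^2/2+C\zeta$, where
$$\zeta=\sqrt N\,(N/\lambda_1)^{\kappa/2}(\log N)^5 .$$
If $\beta>1/2$ and $N$ is large, the same inequality holds with $\zeta=\lambda_1$, because $\kappa\le2$. Therefore
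$$\frac1n\sum_i\big(|u_i|_{\mathcal P}^2+\tfrac12\lambda_1L_i^2\big)\lesssim\lambda_1+\zeta .\tag{A.4}$$
Dividing by $N$ proves the bound in (i). For $s\le3$, the condition $\kappa(1-\beta)<1$ is equivalent to $2\beta+s>3$. For $s>3$ it always holds.

If $\beta>1/2$, then (A.4) provides an index $i$ with $|u_i|_{\mathcal P}^2\lesssim\lambda_1$ and $L_i\lesssim1$. By Gronwall's lemma, $u_i$ is $O(1)$-Lipschitz on $\Omega$. Let $t=\|u_i\|_\infty$. Either $t\lesssim1/m$, or $|u_i|\ge t/2$ at $\gtrsim t^2N$ pixels. In both cases $t^4\lesssim N^{\beta-1}$. This proves (ii) with $\psi=\Phi_{v_i^\star}\circ\Phi_{\hat v_i}^{-1}$. □

### A.4 Proof of Theorem 4

Each $I^\star\circ\Phi_{v_i^\star}$ has maximum $\max I^\star$ and Lipschitz constant at most $e^{L_0}\operatorname{Lip}(I^\star)$. For large $N$, it therefore exceeds $\max I^\star-\varepsilon_+/8$ on a fixed fraction of the pixels. Also $\mathbb P(\varepsilon\ge7\varepsilon_+/8)>0$.

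By Chebyshev's inequality, applied conditionally on the fields, there is $q>0$ independent of $R$ such that the following hold with probability at least $1-C/N$:
$$\frac1{nN}\sum_i|\varepsilon_i|_{\mathcal P}^2\ge\frac{9\sigma^2}{16},\qquad\#\Big\{(i,p):I_i(p)\ge\max I^\star+\tfrac34\varepsilon_+\Big\}\ge qnN .\tag{A.5}$$

Fix $\ell$ so small that
$$C_1\ell\le\min(1,A/2),\qquad6B^2C_1\ell<\tfrac1{16}\min(\sigma^2,q\varepsilon_+^2).$$
Assume $R\ge2\pi B/\ell$, so that $BZ_\ell\in\mathcal Z$. Use this template in (2.1), with the fields given by Theorem 2 for the images $I_i/B$. The value of the contrast is at most
$$4B^2C_1\ell N+CN^{\beta+(s-1)/2}(\log N)^{4s+4}.$$
The second term is $o(N)$, because $2\beta+s<3$.

The same bound holds for a finite basis, up to an additive constant. Indeed, for fixed $N$, take a sufficiently fine finite net of $[-1,1]^{\mathcal P}$. Approximate the finitely many corresponding fields in $C^s$ by elements of $\operatorname{span}(e_1,\dots,e_K)$. For large $K$ the approximants have speed at most $A$, and their flows are as close to the original flows as we wish.

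For large $N$, every estimator therefore satisfies
$$\frac1{nN}\sum_i|I_i-\hat Z\circ\Phi_{\hat v_i}|_{\mathcal P}^2\le6B^2C_1\ell<\tfrac1{16}\min(\sigma^2,q\varepsilon_+^2).\tag{A.6}$$
The triangle inequality and the first part of (A.5) give $\sqrt{\mathcal R}\ge3\sigma/4-\sigma/4=\sigma/2$.

If $\max\hat Z\le\max I^\star+\varepsilon_+/2$, the second part of (A.5) makes the left side of (A.6) at least $q\varepsilon_+^2/16$, which is impossible. Hence $\max\hat Z>\max I^\star+\varepsilon_+/2$. Since $I^\star\circ\psi\le\max I^\star$ for every map $\psi$, the second assertion follows. □

## References

1. Alberti, G., Bianchini, S., Crippa, G.: Structure of level sets and Sard-type properties of Lipschitz maps. Ann. Sc. Norm. Super. Pisa Cl. Sci. **12**, 863–902 (2013)
2. Allassonnière, S., Amit, Y., Trouvé, A.: Towards a coherent statistical framework for dense deformable template estimation. J. R. Stat. Soc. B **69**, 3–29 (2007)
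3. Bigot, J., Charlier, B.: On the consistency of Fréchet means in deformable models for curve and image analysis. arXiv:1010.0427
4. Bigot, J., Gadat, S., Loubes, J.-M.: Statistical M-estimation and consistency in large deformable models for image warping. J. Math. Imaging Vis. **34**, 270–290 (2009)
5. Bonicatto, P., Marconi, E.: Regularity estimates for the flow of BV autonomous divergence free vector fields in $\mathbb R^2$. arXiv:1910.03277
6. Devilliers, L., Allassonnière, S., Trouvé, A., Pennec, X.: Template estimation in computational anatomy: Fréchet means in top and quotient spaces are not consistent. arXiv:1608.03703
7. Devilliers, L., Allassonnière, S., Trouvé, A., Pennec, X.: Inconsistency of template estimation by minimizing of the variance/pre-variance in the quotient space. arXiv:1706.10125
8. Grinberg, E.L.: On the smoothness hypothesis in Sard's theorem. Am. Math. Mon. **92**, 733–734 (1985)
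9. Hütter, J.-C., Rigollet, P.: Optimal rates for total variation denoising. arXiv:1603.09388
10. Klapper, I., Young, L.-S.: Rigorous bounds on the fast dynamo growth rate involving topological entropy. Commun. Math. Phys. **173**, 623–646 (1995)
11. Liu, Q., Lü, Q., Zuazua, E.: Autonomous flows: exact finite interpolation and uniform approximation obstructions. arXiv:2609.14002
12. Marconi, E.: Differentiability properties of the flow of 2d autonomous vector fields. arXiv:2101.07871
13. Miolane, N., Holmes, S., Pennec, X.: Template shape estimation: correcting an asymptotic bias. arXiv:1610.01502
14. Whitney, H.: A function not constant on a connected set of critical points. Duke Math. J. **1**, 514–517 (1935)
15. Yomdin, Y.: The geometry of critical and near-critical values of differentiable mappings. Math. Ann. **264**, 495–515 (1983)
16. Yomdin, Y.: Volume growth and entropy. Isr. J. Math. **57**, 285–300 (1987)
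17. Young, L.-S.: Entropy of continuous flows on compact 2-manifolds. Topology **16**, 469–471 (1977)
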